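\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb{A}}
\newcommand{\x}{\mb{x}}
\newcommand{\h}{\mb{h}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{The Price of Making Expected Tight Bounds Sound:\\
A Sharp Conditional Lower Bound for Square Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected tight bounds (ETB) estimate the range of a ReLU network over a box. They are far narrower than the bounds of interval propagation, but they are only meant to hold on average over Gaussian weights. We ask how close to ETB a polynomial-time method can come if it is sound, that is, correct on every network. We consider Gaussian networks without biases, with input dimension and width $n$ and with $L\le n^{1/50}$ hidden layers, on boxes that are not too small relative to their center. Assuming that a noisy planted sparse vector problem is hard, we prove that every sound polynomial-time interval is, with probability tending to one, at least $2^{L/2}/70$ times wider than ETB. This is sharp up to the constant, as one eigenvalue computation gives a sound interval at most $3\cdot2^{L/2}$ times wider than ETB. For the standard semidefinite relaxation, we prove the lower bound without any hardness assumption.
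\end{abstract}

\section{Introduction}
Certifying the robustness of a network amounts to bounding its output over a box of inputs. Interval bound propagation (IBP) does this cheaply and soundly \citep{gowal}, but its intervals grow very quickly with depth. \citet{etb} gave up soundness to obtain narrower ones. Their expected tight bounds (ETB) replace every ReLU by a $0/1$ mask and return the range of the resulting affine map. They analyze one Affine-ReLU-Affine block in expectation over Gaussian weights. They also observe that ETB usually encloses the sampled range of deep Gaussian networks whose width equals the input dimension. The natural improvement would be a method that is about as narrow as ETB on these networks and is never wrong. The known barriers do not exclude one. Hardness of verification concerns constructed networks \citep{katz} and their random perturbations \citep{soltanalian}. Other lower bounds concern particular methods, such as convex relaxations \citep{salman,maozhang} or IBP at initialization \citep{maomuller}.

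We show that this improvement is impossible if a planted vector problem is hard, and we find the best width for sound polynomial-time methods up to an absolute constant. In the regime (\ref{eq:regime}) below, the width of ETB grows by a factor $\sqrt2$ per layer, and the best such width grows by a factor $2$. The closest earlier work is that of \citet{bkw1,bkw2}, who hide a nearly non-negative sparse vector near the top eigenspace of one random matrix to show that non-negative PCA is conditionally hard to certify. We borrow this idea. \citet{goldwasser} use a related assumption to hide backdoors in random ReLU networks with one hidden layer. Our contribution is to hide a whole forward pass, consistent across all the layers, that grows at the fastest rate the spectrum allows. To our knowledge, no lower bound exponential in depth was previously known against all polynomial-time certifiers on Gaussian networks.

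\section{Methodology}
We study the network
\[
h_0(\x)=\x,\qquad h_l(\x)=\relu\big(\A_lh_{l-1}(\x)\big),\qquad g(\x)=\mb a^\top h_L(\x),
\]
where $\A_1,\dots,\A_L\in\R^{n\times n}$ and $\mb a\in\R^n$. We call it \emph{Gaussian} if all the weights are independent $\cN(0,2/n)$. Other layerwise variances only rescale $g$. The true width $W_g$ is the maximum minus the minimum of $g$ over the box $[\x-\epsilon\mb1_n,\x+\epsilon\mb1_n]$, where $\epsilon>0$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C$ and $O(\cdot)$ involve only absolute constants. Throughout, $n\to\infty$, and w.h.p.\ means with probability $1-o(1)$. The parameters $L,\x,\epsilon$ are deterministic, may depend on $n$, and satisfy
\begin{equation}\label{eq:regime}
1\le L\le n^{1/50},\qquad \|\x\|\le\epsilon\sqrt n\,\min\big\{2^L/1000,\ n^{1/25}\big\}.
\end{equation}
The second condition always holds at $\x=\mb0$. For fixed $\epsilon$ and $\x\in[-1,1]^n$, it holds for large $n$ once $L\ge\log_2(1000/\epsilon)$. Constant depths are therefore included.

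\subsection{Expected Tight Bounds (ETB)}
We take the blockwise recursion of \citet[Figure~1]{etb} in the following form. With $\mb G_0=\A_1$ and $\A_{L+1}=\mb a^\top$, let
\[
\mb M_l=\operatorname{diag}\big(\mb 1\{\mb G_{l-1}\x+\epsilon|\mb G_{l-1}|\mb1_n\ge\mb0\}\big),\qquad
\mb G_l=\A_{l+1}\mb M_l\mb G_{l-1},
\]
where $|\cdot|$ acts entrywise. The ETB interval is $\mb G_L\x\mp\epsilon|\mb G_L|\mb1_n$, and we denote its width by $W_{\mathrm{ETB}}$. A routine computation sets the scale for what follows.

\begin{proposition}\label{prop:etb}
For a Gaussian network under (\ref{eq:regime}),
\[
W_{\mathrm{ETB}}=\Big(\frac4{\sqrt\pi}+o(1)\Big)2^{L/2}\epsilon\sqrt n\ \text{ w.h.p.,}\qquad\text{and}\qquad
\E[W_g]\le\frac4{\sqrt\pi}\,2^{L/2}\epsilon\sqrt n .
\]
\end{proposition}

Thus an exact verifier with unlimited time is, on average, no wider than ETB to leading order. The obstacle that we find below is computational.

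\subsection{Sound Bounds in Polynomial Time}
A \emph{certifier} maps the weights and the box to an interval. It is \emph{sound} if this interval contains the range of $g$ on the box for all weights and all values of the certifier's random bits. Algorithms are randomized and may be non-uniform. They work with real numbers, using arithmetic, comparisons, Gaussian sampling and singular value decompositions.

We start with a simple certifier. Let $\mb H$ be the symmetric matrix with $(L+1)\times(L+1)$ blocks, indexed from $0$, whose block $(l,l-1)$ is $\A_l$, whose block $(l-1,l)$ is $\A_l^\top$, and whose other blocks are zero. Put $\lambda=\|\mb H\|/2$.

\begin{theorem}\label{thm:upper}
(A Sound Spectral Bound) For all weights, $h_L$ is $2\lambda^L$-Lipschitz, so the interval $g(\x)\mp2\lambda^L\|\mb a\|\epsilon\sqrt n$ is sound. For a Gaussian network with $L\le n^{1/50}$, its width is at most $(4\sqrt2+o(1))\,2^L\epsilon\sqrt n$ w.h.p.
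\end{theorem}

The first claim is a nonlinear form of a bound on matrix powers by the numerical radius, which follows from Berger's inequality \citep{pearcy}. It amounts to one explicit choice of multipliers in LipSDP \citep{fazlyab}. It uses only that the slopes of the ReLU lie in $[0,1]$. To show that one cannot do much better, we need a hard problem.

\begin{assumption}\label{ass}
(Noisy Planted Sparse Vector) Let $m\to\infty$, $N=\lfloor m^{6/5}\rfloor$ and $s=m^{-1/10}$. For independent $b\sim\mathrm{Bernoulli}(s)$ and $\zeta\sim\cN(0,1)$, let
\[
\xi=\frac{b-s}{\sqrt s}+\sqrt s\,\zeta .
\]
Consider two laws of a matrix $\mb Y\in\R^{N\times m}$. Under the \emph{null} law, its entries are independent $\cN(0,1)$. Under the \emph{planted} law, a unit vector $\mb u\in\R^m$ is drawn uniformly. Given $\mb u$, the rows are independent copies of $\xi\mb u+(\mb I-\mb u\mb u^\top)\mb w$, where $\mb w\sim\cN(\mb0,\mb I)$ is independent of $\xi$. We assume that, for every polynomial-time test, the acceptance probabilities under the two laws differ by $o(1)$.
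\end{assumption}

The variable $\xi$ has mean $0$ and variance $1$, yet it is close in $L^2$ to the non-negative variable $b/\sqrt s$. Assumption~\ref{ass} is an instance of the conjectured hardness of non-Gaussian component analysis \citep{dks,maowein}. In Appendix~\ref{app:ass}, we prove its analogue for low-degree polynomials. Our main result is the following.

\begin{theorem}\label{thm:lower}
(Sound Bounds vs.\ ETB) Under Assumption~\ref{ass} and (\ref{eq:regime}), every sound polynomial-time certifier, run on a Gaussian network, returns w.h.p.\ an interval of width
\[
W\ \ge\ \tfrac1{30}\,2^L\epsilon\sqrt n\ \ge\ \tfrac1{70}\,2^{L/2}\,W_{\mathrm{ETB}} .
\]
\end{theorem}

Theorem~\ref{thm:lower} places no restriction on how the certifier works. It rests on a structure that Gaussian matrices contain unconditionally. We call a matrix with orthonormal columns a \emph{frame}, and we fix
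\[
m=\lceil n^{0.9}\rceil,\qquad\eta=n^{-0.03},\qquad\text{so that }L\eta\to0 .
\]

\begin{proposition}\label{prop:frames}
Given the hidden layers of a Gaussian network with $L\le n^{1/50}$, a randomized polynomial-time algorithm finds frames $[\mb P_l\ \mb Q_l]\in\R^{n\times2m}$, $0\le l\le L$, each made of two blocks of $m$ columns, such that w.h.p.
\[
\|\A_l\mb P_{l-1}-2\mb P_l+\mb Q_l\|\le C\eta\qquad\text{for all }1\le l\le L .
\]
The laws of $\mb P_0$ and of each $[\mb P_l\ \ \mb Q_l\ \ \A_l\mb P_{l-1}]$ are invariant under left multiplication by orthogonal matrices.
\end{proposition}

To see why this helps, suppose that for some $\mb u$ the vectors $\mb P_l\mb u$ and $\mb Q_l\mb u$ were non-negative with disjoint supports in every hidden layer. The ReLU would erase $-\mb Q_l\mb u$ and keep $2\mb P_l\mb u$, so the signal would double at every layer. We rotate each hidden layer so that its frame lines up with a block of rows of $\mb Y$. A null $\mb Y$ leaves the network exactly Gaussian, and a planted $\mb Y$ supplies such a $\mb u$ up to small errors.

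The same frames give an unconditional result for the semidefinite relaxation (SDP) of \citet{raghunathan}. Its variables are a unit vector $\mb e$ and vectors $\h_{l,i}$ in a Euclidean space. With $\mb z_{l,i}=\sum_j\A_l(i,j)\h_{l-1,j}$, the constraints are $\|\h_{0,i}-x_i\mb e\|\le\epsilon$ for the inputs and
\begin{equation}\label{eq:sdp}
\langle\h,\mb e\rangle\ge\max\{0,\langle\mb z,\mb e\rangle\},\qquad
\langle\h,\h-\mb z\rangle=0,\qquad
\langle\h-\alpha\mb e,\h-\beta\mb e\rangle\le0
\end{equation}
for every hidden neuron, where $[\alpha,\beta]$ is the IBP interval of its output. The width $W_{\mathrm{SDP}}$ is the maximum minus the minimum of $\sum_ia_i\langle\h_{L,i},\mb e\rangle$.

\begin{theorem}\label{thm:sdp}
(SDP vs.\ ETB) For a Gaussian network under (\ref{eq:regime}), $W_{\mathrm{SDP}}\ge\frac15\,2^L\epsilon\sqrt n$ w.h.p.
\end{theorem}

\section{Comparison of the Bounds}
\begin{table}[h]
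\centering
\begin{tabular}{l|c|c}
\toprule
Method & Sound & Width divided by $\epsilon\sqrt n$\\
\midrule
Exact range & yes & at most $2.26\cdot2^{L/2}$ in expectation\\
ETB & no & $(4/\sqrt\pi+o(1))\,2^{L/2}$\\
Spectral bound & yes & at most $6\cdot2^L$\\
SDP & yes & at least $2^L/5$\\
Any sound polynomial-time method & yes & at least $2^L/30$ (Assumption~\ref{ass})\\
\bottomrule
\end{tabular}
\caption{\textbf{Widths on Gaussian networks under (\ref{eq:regime}).} All rows but the first hold w.h.p.}\label{tab}
\end{table}

Table~\ref{tab} collects the results. Under Assumption~\ref{ass}, the best ratio to ETB that a sound polynomial-time method can reach lies between $2^{L/2}/70$ and $3\cdot2^{L/2}$.

The same conclusion holds for Lipschitz constants. A certified Lipschitz constant $K$ of $h_L$ gives a sound interval of width $2K\|\mb a\|\epsilon\sqrt n$. Theorem~\ref{thm:lower} at $\x=\mb0$ then gives $K\ge2^L/90$ w.h.p.\ for every polynomial-time method, under the same assumption. Theorem~\ref{thm:upper} achieves $K\le(2+o(1))2^L$, whereas the product of the spectral norms is $(2\sqrt2+o(1))^L$.

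Our results concern untrained, fully connected, square networks without biases, and we have not optimized the constants or the exponents in (\ref{eq:regime}). All the proofs are in the \textbf{Appendix}.

\appendix
\section{Comments on Assumption~\ref{ass}}\label{app:ass}
Under the planted law, the column span of $\mb Y$ contains the nearly sparse vector $\mb Y\mb u$. Problems of this family have lower bounds against statistical queries \citep{dks}, low-degree polynomials \citep{maowein} and sums of squares \citep{dkpp}. Noiseless versions can be solved by lattice reduction \citep{zadik}, which is why $\xi$ includes inverse-polynomial noise. The following calculation, in the manner of \citet{maowein}, covers our exact parameters. It is evidence for the assumption and does not prove it, since low-degree predictions can fail \citep{buhai}.

\begin{proposition}\label{prop:ld}
Uniformly over polynomials $f$ of degree at most $D=m^{1/8}$ in the entries of $\mb Y$,
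\[
|\E_{\mathrm{planted}}f-\E_{\mathrm{null}}f|\le o(1)\sqrt{\mathrm{Var}_{\mathrm{null}}f}.
\]
\end{proposition}
\begin{proof}
Let $\mathrm{He}_j$ be the monic Hermite polynomials and $c_j=\E[\mathrm{He}_j(\xi)]/\sqrt{j!}$. Then $c_0=1$ and $c_1=c_2=0$. For real $\mu$,
\[
|\E\,\mathrm{He}_j(\mu+\sqrt s\zeta)|=|\E(\mu+\mathrm i\sqrt{1-s}\,\zeta)^j|\le(|\mu|+\sqrt j)^j .
\]
The law of $\xi$ is a mixture of $\mu=-\sqrt s$, with weight $1-s$, and $\mu=(1-s)/\sqrt s$, with weight $s$. Since $j!\ge(j/e)^j$, we get $|c_j|\le(2\sqrt e)^j+s(2\sqrt{e/s})^j$. Hence $c_j^2\le4s^2(4e/s)^j$ for $j\ge3$.

Given $\mb u$, the likelihood ratio of a row $\mb y$ is $\sum_jc_j\mathrm{He}_j(\mb u^\top\mb y)/\sqrt{j!}$. Under the null law, $\E[\mathrm{He}_j(\mb u^\top\mb y)\mathrm{He}_k(\mb u'^\top\mb y)]=\mb1\{j=k\}\,j!\,q^j$, where $q=\mb u^\top\mb u'$. For independent uniform $\mb u,\mb u'$, we have $\E q^{2d}\le(2d-1)!!/m^d\le(d/m)^d$. So $\E|q|^d\le\theta^d$ for $d\le D$, where $\theta=\sqrt{D/m}$. The projection $\Lambda$ of the full likelihood ratio onto polynomials of degree at most $D$ therefore satisfies
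\[
\E_{\mathrm{null}}\Lambda^2=\sum_{j_1+\dots+j_N\le D}\E\big[q^{j_1+\dots+j_N}\big]\prod_ic_{j_i}^2
\le\Big(1+4s^2\sum_{j\ge3}(4e\theta/s)^j\Big)^N\le e^{CN\theta^3/s}.
\]
As $N\theta^3/s\le m^{-1/80}$, we get $\mathrm{Var}_{\mathrm{null}}\Lambda=o(1)$. The difference of the two means of $f$ is $\mathrm{Cov}_{\mathrm{null}}(\Lambda,f)$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Proofs}
We use standard concentration inequalities \citep{vershynin}. In particular, for $k\ge d$, the singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$. The \emph{polar factor} of a matrix $\mb Z$ of full column rank is the frame $\mb Z(\mb Z^\top\mb Z)^{-1/2}$. If the singular values of $\mb Z$ lie within $\gamma$ of $1$, then its polar factor lies within $\gamma$ of $\mb Z$ in spectral norm.

If $\mb v$ is independent of a Gaussian layer $\A$, then with probability $1-O(n^{-3})$,
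\begin{equation}\label{eq:layer}
\begin{gathered}
\big|\|\A\mb v\|-\sqrt2\|\mb v\|\big|\le n^{-1/3}\|\mb v\|,\qquad
\|\relu(\A\mb v)\|\le(1+n^{-1/3})\|\mb v\|,\\
\|\A\mb v\|_\infty\le4\|\mb v\|\sqrt{(\log n)/n}.
\end{gathered}
\end{equation}
Let $\mb y_l=\A_lh_{l-1}(\x)$ be the pre-activations at the center of the box. By (\ref{eq:regime}) and (\ref{eq:layer}), a Gaussian network satisfies w.h.p.
\begin{equation}\label{eq:center}
\|\mb y_l\|\le2\|\x\|\quad\text{and}\quad\|\mb y_l\|_\infty\le\epsilon n^{0.041}\qquad\text{for all }1\le l\le L .
\end{equation}
Also, w.h.p., $\|\mb a\|=\sqrt2+o(1)\le3/2$ and $\|\mb a\|_1\ge\sqrt n$.

\subsection{Proof of Proposition~\ref{prop:etb}}
Each row of $\A_l\cdots\A_1$, for $l\le L+1$, has a uniformly distributed direction $\bm\theta$. With probability $1-O(n^{-3})$, we have $\|\bm\theta\|_1=(1+o(1))\sqrt{2n/\pi}$ and $|\bm\theta^\top\x|\le3\|\x\|\sqrt{(\log n)/n}=o(\epsilon\sqrt n)$. By a union bound and induction on $l$, all the masks equal $\mb I$ w.h.p. Then $W_{\mathrm{ETB}}=2\epsilon\|\mb a^\top\A_L\cdots\A_1\|_1$. Applying (\ref{eq:layer}) to the transposes shows that this row has Euclidean norm $(1+o(1))2^{(L+1)/2}$ w.h.p. This gives the first claim.

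For the second, let $w(T)=\E\sup_{\mb t\in T}\bm\gamma^\top\mb t$, where $\bm\gamma\sim\cN(\mb0,\mb I)$. The ReLU is $1$-Lipschitz, so the Sudakov--Fernique inequality gives $w(\relu(\A T))\le w(\A T)$. For fixed $T$, we have $\E_{\A}w(\A T)=\sqrt{2/n}\,\E\|\bm\gamma\|\,w(T)\le\sqrt2\,w(T)$. The box $B$ has $w(B)=\epsilon n\sqrt{2/\pi}$. Hence
\[
\E W_g=2\sqrt{2/n}\;\E\,w(h_L(B))\le\frac4{\sqrt\pi}2^{L/2}\epsilon\sqrt n .\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:upper}}
The reduction will need the Lipschitz bound in a slightly more general form.

\begin{lemma}\label{lem:lip}
Let $T_l(\mb v)=\varphi_l(\A_l\mb v)$, where $\varphi_l$ applies a non-decreasing $1$-Lipschitz function to each coordinate. For $0\le i<j\le L$, the map $T_j\circ\dots\circ T_{i+1}$ is $2\lambda^{j-i}$-Lipschitz.
\end{lemma}
\begin{proof}
We may assume $\lambda>0$. Let $\mb d_i,\dots,\mb d_j$ be the differences between two trajectories. The assumption on $\varphi_l$ gives $\|\mb d_l\|^2\le\mb d_l^\top\A_l\mb d_{l-1}$. Put $\mb v_l=\lambda^{i-l}\mb d_l$ for $i\le l<j$, put $\mb v_j=\frac12\lambda^{i-j}\mb d_j$, and let the other blocks of $\mb v$ be zero. Then
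\[
\lambda\sum_{i<l<j}\|\mb v_l\|^2+2\lambda\|\mb v_j\|^2\le\sum_l\mb v_l^\top\A_l\mb v_{l-1}=\tfrac12\mb v^\top\mb H\mb v\le\lambda\sum_{i\le l\le j}\|\mb v_l\|^2 .
\]
Hence $\|\mb v_j\|\le\|\mb v_i\|$, which is the claim.
\end{proof}

Soundness follows because the box has Euclidean radius $\epsilon\sqrt n$. To bound $\lambda$, we use \citet[Theorem~1.1]{bvh}. Consider a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussians. If every variance is at most $\sigma_*^2$, and the variances in each row sum to at most $\sigma^2$, then for $0<t\le1/2$ its expected norm is at most
\[
(1+t)\Big(2\sigma+6\sigma_*\sqrt{\log d/\log(1+t)}\Big).
\]
For $\mb H$, take $\sigma=2$, $\sigma_*=\sqrt{2/n}$ and $t=n^{-1/3}$. The norm $\|\mb H\|$ is a $(2/\sqrt n)$-Lipschitz function of standard Gaussian variables. By concentration, w.h.p.
\begin{equation}\label{eq:lambda}
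\lambda\le2+n^{-1/4},\qquad\text{so that}\quad\lambda^j\le(1+o(1))2^j\ \text{ for all }j\le L .
\end{equation}
The width is $4\lambda^L\|\mb a\|\epsilon\sqrt n$, and the theorem follows.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:frames}}
We run a block Lanczos iteration on all the layers at once. The analysis uses Gaussian conditioning, as in \citet{trotter} and \citet{bolthausen}.

\paragraph{Construction.} Sample one more Gaussian layer $\A_0$, which maps layer $L$ to layer $0$, and read the layer indices modulo $L+1$. Put $\bm\Gamma_l=\A_l/\sqrt2$ and $r=\lceil n^{0.02}\rceil$.

In each layer we build mutually orthogonal $n\times m$ frames $\mb E_{l,1},\dots,\mb E_{l,r+1}$ and $\mb D_{l,2},\dots,\mb D_{l,r+1}$. Let $\bm\Pi_{l,j}$ be the orthogonal projection onto the span of the $\mb E_{l,i}$ with $i\le j$. Let $\mb V_{l,j}$ be the orthogonal projection onto the span of the $\mb E_{l,i}$ and $\mb D_{l,i}$ with $i\le j$. The frames $\mb E_{l,1}$ are drawn independently and uniformly, and we set $\mb E_{l,0}=\mb0$. In round $j=1,\dots,r$, compute for every $l$
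\[
\mb X_{l,j}=(\mb I-\mb V_{l,j})\bm\Gamma_l\mb E_{l-1,j},\qquad
\mb X'_{l,j}=(\mb I-\mb V_{l,j})\bm\Gamma_{l+1}^\top\mb E_{l+1,j}.
\]
Let $[\mb F_{l,j}\ \mb F'_{l,j}]$ be the polar factor of $[\mb X_{l,j}\ \mb X'_{l,j}]$, and set
\[
\mb E_{l,j+1}=(\mb F_{l,j}+\mb F'_{l,j})/\sqrt2,\qquad\mb D_{l,j+1}=(\mb F_{l,j}-\mb F'_{l,j})/\sqrt2 .
\]

\paragraph{Conditioning.} The rounds before $j$ use only the initial frames and the matrices $\bm\Gamma_l\bm\Pi_{l-1,j-1}$ and $\bm\Pi_{l,j-1}\bm\Gamma_l$. Given these, the blocks $(\mb I-\bm\Pi_{l,j-1})\bm\Gamma_l(\mb I-\bm\Pi_{l-1,j-1})$ have the same joint law as if the $\bm\Gamma_l$ were sampled afresh. This follows by induction on $j$, since orthogonal blocks of a Gaussian matrix are independent.

Hence, conditionally and in orthonormal coordinates, $[\mb X_{l,j}\ \mb X'_{l,j}]$ has independent $\cN(0,1/n)$ entries, with $2m$ columns and between $n-2rm$ and $n$ rows. Likewise, $(\mb V_{l,j}-\bm\Pi_{l,j-1})\bm\Gamma_l\mb E_{l-1,j}$ is such a matrix with $m$ columns and at most $2rm$ rows. With $\gamma=C\sqrt{rm/n}$, a union bound shows that w.h.p., for all $l$ and $j$,
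\begin{equation}\label{eq:three}
\|\mb X_{l,j}-\mb F_{l,j}\|,\quad\|\mb X'_{l,j}-\mb F'_{l,j}\|,\quad\|(\mb V_{l,j}-\bm\Pi_{l,j-1})\bm\Gamma_l\mb E_{l-1,j}\|\ \le\ \gamma .
\end{equation}

\paragraph{The recurrence.} Decompose
\[
\bm\Gamma_l\mb E_{l-1,j}=\sum_{i<j}\mb E_{l,i}(\bm\Gamma_l^\top\mb E_{l,i})^\top\mb E_{l-1,j}+(\mb V_{l,j}-\bm\Pi_{l,j-1})\bm\Gamma_l\mb E_{l-1,j}+\mb X_{l,j}.
\]
The columns of $\bm\Gamma_l^\top\mb E_{l,i}$ lie in the range of $\mb V_{l-1,i+1}$, and $\mb E_{l-1,j}$ is orthogonal to the range of $\mb V_{l-1,j-1}$. So the terms with $i\le j-2$ vanish. The term with $i=j-1$ equals $\mb E_{l,j-1}(\mb X'_{l-1,j-1})^\top\mb E_{l-1,j}$, which by (\ref{eq:three}) is within $\gamma$ of $\mb E_{l,j-1}/\sqrt2$. Multiplying by $\sqrt2$ gives
\[
\|\A_l\mb E_{l-1,j}-\mb E_{l,j-1}-\mb E_{l,j+1}-\mb D_{l,j+1}\|\le3\sqrt2\,\gamma .
\]
Let $w_j=\sqrt{2/(r+1)}\,\sin(\pi j/(r+1))$, and define
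\[
\mb P_l=\sum_{j=1}^rw_j\mb E_{l,j},\qquad\mb Q_l=-\sum_{j=1}^rw_j\mb D_{l,j+1}.
\]
Since $\sum_jw_j^2=1$, the matrix $[\mb P_l\ \mb Q_l]$ is a frame. Since $w_{j-1}+w_{j+1}=2\cos(\pi/(r+1))w_j$ and $w_0=w_{r+1}=0$,
\[
\Big\|\A_l\mb P_{l-1}-2\cos\Big(\frac\pi{r+1}\Big)\mb P_l-w_r\mb E_{l,r+1}+\mb Q_l\Big\|\le3\sqrt{2r}\,\gamma .
\]
Now $w_r=O(r^{-3/2})$ and $1-\cos(\pi/(r+1))=O(r^{-2})$. Both $r^{-3/2}$ and $\sqrt r\gamma$ are $O(\eta)$, which proves the estimate.

Finally, fix orthogonal matrices $\mb O_l$. Replacing $\A_l$ by $\mb O_l\A_l\mb O_{l-1}^\top$ and $\mb E_{l,1}$ by $\mb O_l\mb E_{l,1}$ preserves their joint law. It multiplies every frame of layer $l$ on the left by $\mb O_l$. This proves the invariance.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
The second inequality follows from Proposition~\ref{prop:etb}, because $30\cdot4/\sqrt\pi<70$. For the first, we turn a sound certifier into a test for Assumption~\ref{ass} in dimension $m=\lceil n^{0.9}\rceil$, with $n,L,\x,\epsilon$ as advice. For large $n$, we have $2Ln\le N$ and $\sqrt s\le n^{-0.045}\le\eta$.

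\paragraph{The test.} On input $\mb Y$, do the following.
\begin{enumerate}
\item Sample a Gaussian network $(\A_1,\dots,\A_L,\mb a)$ and compute the frames of Proposition~\ref{prop:frames}.
\item Cut $2L$ disjoint blocks $\mb Y_l^+,\mb Y_l^-\in\R^{n\times m}$, $1\le l\le L$, from the rows of $\mb Y$. For every $i$ with $a_i>0$, replace row $i$ of $\mb Y_L^+$ and row $i$ of $\mb Y_L^-$ by fresh standard Gaussian rows. Put $\mb Z_l=[\mb Y_l^+\ \mb Y_l^-]/\sqrt n$, and let $\bar{\mb Z}_l$ be its polar factor.
\item Complete $[\mb P_l\ \mb Q_l]$ to an orthogonal matrix $\mb S_l$ by a fixed rule. Complete $\bar{\mb Z}_l$ to an orthogonal matrix $\mb S_l'$ uniformly at random. Put $\mb O_l=\mb S_l'\mb S_l^\top$ and $\mb O_0=\mb I$, so that $\mb O_l[\mb P_l\ \mb Q_l]=\bar{\mb Z}_l$ for $l\ge1$.
\item Run the certifier on the network with layers $\A_l'=\mb O_l\A_l\mb O_{l-1}^\top$ and readout $\mb a$. Accept if and only if (i) all the singular values of all the $\mb Z_l$ are within $\eta$ of $1$, (ii) this network satisfies (\ref{eq:center}), and (iii) the returned width is less than $2^L\epsilon\sqrt n/30$.
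\end{enumerate}
In the rest of this proof, $g$, $h_l$ and $\mb y_l$ refer to the rotated network.

\paragraph{The null law.} Given everything sampled in step 1, the $\mb Z_l$ are independent matrices with independent $\cN(0,1/n)$ entries. So $\mb O_1,\dots,\mb O_L$ are independent Haar matrices, independent of step 1. The rotated network is therefore exactly Gaussian. Conditions (i) and (ii) hold w.h.p., the former because $\sqrt{m/n}=o(\eta)$. Thus the test accepts with probability at least
\begin{equation}\label{eq:null}
\Pr\big(W<2^L\epsilon\sqrt n/30\big)-o(1),
\end{equation}
where $W$ is the width returned on a Gaussian network.

We will show that under the planted law, outside an event of probability $o(1)$, conditions (i) and (ii) imply $W_g>2^L\epsilon\sqrt n/30$. By soundness, the test then accepts with probability $o(1)$. Assumption~\ref{ass} and (\ref{eq:null}) then give the theorem.

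\paragraph{The planted trajectory.} Assume (i) and (ii). Define the unit vectors $\mb p_l=\mb O_l\mb P_l\mb u$ and $\mb q_l=\mb O_l\mb Q_l\mb u$. We write $O(\eta)$ for a vector of norm at most $C\eta$. By Proposition~\ref{prop:frames} and (i), w.h.p., for $1\le l\le L$,
\begin{equation}\label{eq:pq}
\A_l'\mb p_{l-1}=2\mb p_l-\mb q_l+O(\eta),\qquad
\mb p_l=\frac{\mb Y_l^+\mb u}{\sqrt n}+O(\eta),\qquad
\mb q_l=\frac{\mb Y_l^-\mb u}{\sqrt n}+O(\eta).
\end{equation}
For $l<L$, the entries of $\mb Y_l^\pm\mb u$ are independent copies of $\xi=b/\sqrt s+\sqrt s(\zeta-1)$. Let $\mb b_l^\pm\in\{0,1\}^n$ collect their Bernoulli variables. By the Chernoff and Gaussian tail bounds, the following hold w.h.p.\ for all $1\le l<L$:
\begin{itemize}
\item $\|\mb Y_l^\pm\mb u/\sqrt n-\mb b_l^\pm/\sqrt{sn}\|\le2\sqrt s$;
\item each $\mb b_l^\pm$ has at most $2sn$ non-zero entries;
\item the supports of $\mb b_l^+$ and $\mb b_l^-$ share at most $2s^2n$ indices.
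\end{itemize}
Put $\mb z_l=(2\mb b_l^+-\mb b_l^-)/\sqrt{sn}$. It has at most $4sn$ non-zero entries, and $\relu(\mb z_l)$ differs from $2\mb b_l^+/\sqrt{sn}$ by a vector of norm at most $\sqrt{2s}$. Therefore
\begin{equation}\label{eq:z}
\A_l'\mb p_{l-1}=\mb z_l+O(\eta),\qquad\relu(\mb z_l)=2\mb p_l+O(\eta)\qquad(1\le l<L).
\end{equation}

Let $\varphi_l(\mb z)=\relu(\mb y_l+\mb z)-\relu(\mb y_l)$ and $T_l(\mb v)=\varphi_l(\A_l'\mb v)$. For a perturbation $\bm\delta$, the differences $\mb d_l=h_l(\x+\bm\delta)-h_l(\x)$ satisfy $\mb d_0=\bm\delta$ and $\mb d_l=T_l(\mb d_{l-1})$. We compare them with
\[
\mb d_l^*=2^lR\,\mb p_l,\qquad R=\epsilon\sqrt n/3 .
\]
Each coordinate of $\varphi_l(\mb z)-\relu(\mb z)$ is at most $\|\mb y_l\|_\infty$ in absolute value, and it vanishes where $\mb z$ does. Apply this to $\mb z=2^{l-1}R\,\mb z_l$. Together with (\ref{eq:z}) and (ii), it gives, for $1\le l<L$,
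\begin{equation}\label{eq:step}
\|T_l(\mb d_{l-1}^*)-\mb d_l^*\|\le C2^lR\eta+\epsilon n^{0.041}\sqrt{4sn}\le C2^lR\eta+6Rn^{-0.004}.
\end{equation}

\paragraph{The input.} Let $\bm\delta$ be the point of $[-\epsilon,\epsilon]^n$ nearest to $R\mb p_0$. The vector $\mb p_0=\mb P_0\mb u$ is uniform on the sphere, so it can be written as a normalized standard Gaussian vector. By the law of large numbers, $\|\bm\delta-R\mb p_0\|^2/R^2$ converges in probability to
\[
\E(|\zeta|-3)_+^2\le\frac{2e^{-9/2}}{\sqrt{2\pi}}\int_0^\infty t^2e^{-3t}\,dt<0.026^2 .
\]
Thus $\|\bm\delta-\mb d_0^*\|\le0.026R$ w.h.p.

\paragraph{Propagation of the errors.} The rotations conjugate $\mb H$ by a block-diagonal orthogonal matrix, so they do not change $\lambda$. Let $\Phi_l=T_{L-1}\circ\dots\circ T_{l+1}$, with $\Phi_{L-1}$ the identity. By Lemma~\ref{lem:lip} and (\ref{eq:lambda}), w.h.p.\ every $\Phi_l$ is $(2+o(1))2^{L-1-l}$-Lipschitz. Errors therefore grow no faster than the planted signal. Telescoping gives
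\[
\mb d_{L-1}-\mb d_{L-1}^*=\Phi_0(\bm\delta)-\Phi_0(\mb d_0^*)+\sum_{l=1}^{L-1}\big[\Phi_l(T_l(\mb d_{l-1}^*))-\Phi_l(\mb d_l^*)\big].
\]
By (\ref{eq:step}),
\begin{equation}\label{eq:err}
\|\mb d_{L-1}-\mb d_{L-1}^*\|\le(2+o(1))2^{L-1}R\big(0.026+CL\eta+6n^{-0.004}\big)=(0.052+o(1))\,2^{L-1}R .
\end{equation}

\paragraph{The readout.} Let $\mb v=(2\mb Y_L^+\mb u-\mb Y_L^-\mb u)/\sqrt n$. By (\ref{eq:pq}), $\A_L'\mb p_{L-1}=\mb v+O(\eta)$. The pairs $(a_i,v_i)$ are independent and identically distributed. Given $a_i>0$, step 2 makes $\sqrt n\,v_i\sim\cN(0,5)$. Given $a_i<0$, the variable $\sqrt n\,v_i$ is distributed as $2\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. It then has second moment $5$ but absolute mean $O(\sqrt s)$. Consequently,
\[
\E\big[\mb a^\top\relu(\mb v)\big]=\frac{\sqrt2}{\sqrt{2\pi}}\Big(\frac{\sqrt5}{\sqrt{2\pi}}-O(\sqrt s)\Big)=\frac{\sqrt{10}}{2\pi}-o(1),
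\]
and the variance is $O(1/n)$. As $\sqrt{10}>\pi$, we have $\mb a^\top\relu(\mb v)\ge1/2$ w.h.p. Also $\|\A_L'\|=\|\A_L\|\le3$ and $\|\mb a\|\le3/2$ w.h.p. With (\ref{eq:err}), this gives
\[
\mb a^\top\relu(\A_L'\mb d_{L-1})\ge2^{L-1}R\Big(\frac12-\frac92\cdot0.052-o(1)\Big)\ge\frac{2^{L-1}R}4=\frac{2^L\epsilon\sqrt n}{24}.
\]
Finally, $g(\x+\bm\delta)=\mb a^\top\relu(\mb y_L+\A_L'\mb d_{L-1})$ and $g(\x)=\mb a^\top\relu(\mb y_L)$. By (ii), $\|\mb a\|\|\mb y_L\|\le3\|\x\|$. Using (\ref{eq:regime}), we conclude that
\[
W_g\ge g(\x+\bm\delta)-g(\x)\ge\frac{2^L\epsilon\sqrt n}{24}-6\|\x\|\ge\Big(\frac1{24}-\frac6{1000}\Big)2^L\epsilon\sqrt n>\frac{2^L\epsilon\sqrt n}{30}.\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:sdp}}
We construct two feasible points whose objective values are far apart. All the estimates below hold w.h.p., simultaneously for all neurons.

\paragraph{Rows of the frames.} Let $\mb p_{l,i}$ and $\mb w_{l,i}$ be $\sqrt{n/m}$ times row $i$ of $\mb P_l$ and of $\A_l\mb P_{l-1}$, respectively. The projection of a fixed unit vector onto a uniform $m$-dimensional subspace has squared norm $(1+O(\eta))m/n$, except with probability $e^{-\Omega(\eta^2m)}$. By the invariance in Proposition~\ref{prop:frames}, this applies to the ranges of $\mb P_l$, $\mb Q_l$ and $(\mb P_l+\mb Q_l)/\sqrt2$. So the rescaled $i$-th rows of $\mb P_l$ and $\mb Q_l$ are orthonormal up to $O(\eta)$.

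The range of $\A_l\mb P_{l-1}-2\mb P_l+\mb Q_l$ is also uniformly oriented and has dimension at most $m$. This matrix has norm $O(\eta)$, so its rescaled rows have norm $O(\eta)$. Hence
\begin{equation}\label{eq:rows}
\|\mb p_{l,i}\|^2=1+O(\eta),\qquad\langle\mb p_{l,i},\mb w_{l,i}\rangle=2+O(\eta),\qquad\|\mb w_{l,i}\|^2=5+O(\eta).
\end{equation}

\paragraph{Scales and means.} Let $\kappa=n^{-0.1}$, $t_0=\epsilon/2$ and $t_l=(2-K\eta)t_{l-1}$, where $K$ is a large absolute constant. Then $t_l=(1-o(1))2^{l-1}\epsilon$. Define
\[
\bm\mu_0=\x,\qquad\bm\nu_l=\A_l\bm\mu_{l-1},\qquad\bm\mu_l=\relu(\bm\nu_l)+\kappa t_l\mb1_n .
\]
The vector $\bm\mu_{l-1}$ is independent of $\A_l$. So (\ref{eq:layer}) gives $\|\bm\mu_l\|\le2\|\x\|+C\kappa t_l\sqrt n$, and then
\begin{equation}\label{eq:nu}
\|\bm\nu_l\|\le3\|\x\|+C\kappa t_l\sqrt n,\qquad\|\bm\nu_l\|_\infty\le t_ln^{0.041}.
\end{equation}

\paragraph{The IBP intervals.} Every row of every $\A_l$ has norm at most $2$, and its positive entries sum to at least $\sqrt n/2$. By (\ref{eq:center}), each pre-activation interval of the first layer contains $[0,\epsilon\sqrt n/4]$. If the inputs of a later layer have intervals $[0,\beta_j]$, then each of its pre-activation intervals contains $[0,\frac12\sqrt n\min_j\beta_j]$. Therefore every neuron of layer $l$ has $\alpha=0$ and $\beta\ge\epsilon(\sqrt n/4)^l\ge t_ln^{1/3}$. The last constraint in (\ref{eq:sdp}) becomes $\|\h\|^2\le\beta\langle\h,\mb e\rangle$.

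\paragraph{A feasible point.} We work in the orthogonal sum of $\R\mb e$, $\R^m$, and one line spanned by a unit vector $\mb f_{l,i}$ for each neuron. Set
\[
\h_{l,i}=\mu_{l,i}\mb e+t_l\mb p_{l,i}+\sigma_{l,i}\mb f_{l,i},\qquad\sigma_{0,i}=0 .
\]
The input constraints hold by (\ref{eq:rows}). For $l\ge1$,
\[
\mb z_{l,i}=\nu_{l,i}\mb e+t_{l-1}\mb w_{l,i}+\sum_j\A_l(i,j)\sigma_{l-1,j}\mb f_{l-1,j}.
\]
The first constraint in (\ref{eq:sdp}) holds by the definition of $\bm\mu_l$. The second is equivalent to
\[
\sigma_{l,i}^2=t_lt_{l-1}\Big(\langle\mb p_{l,i},\mb w_{l,i}\rangle-(2-K\eta)\|\mb p_{l,i}\|^2\Big)-\kappa t_l\big(\kappa t_l+|\nu_{l,i}|\big).
\]
For $K$ large enough, (\ref{eq:rows}) puts the first term between $\eta t_l^2$ and $C\eta t_l^2$. By (\ref{eq:nu}), the second term is $O(n^{-0.059}t_l^2)=o(\eta t_l^2)$. So we may define $\sigma_{l,i}$ by this equation, and $\sigma_{l,i}^2\le C\eta t_l^2$. The third constraint holds because
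\[
\|\h_{l,i}\|^2/\mu_{l,i}\le\mu_{l,i}+2t_l/\kappa\le3t_ln^{0.1}\le\beta .
\]

\paragraph{Changing the last layer.} For a neuron of layer $L$, write $\mb z=\mb z_{L,i}$. The bounds above give $t_L\le\|\mb z\|\le2t_Ln^{0.041}\le\beta$. The vector $\h'=(\mb z+\|\mb z\|\mb e)/2$ also satisfies (\ref{eq:sdp}), since
\[
\langle\h',\mb e\rangle=\frac{\nu_{L,i}+\|\mb z\|}2\ge\max\{0,\nu_{L,i}\},\qquad\langle\h',\h'-\mb z\rangle=0,\qquad\|\h'\|^2=\|\mb z\|\langle\h',\mb e\rangle .
\]
Replacing $\h_{L,i}$ by $\h'$ affects no other constraint, and
\[
\langle\h'-\h_{L,i},\mb e\rangle\ge\frac{t_L-|\nu_{L,i}|}2-\kappa t_L .
\]
Form one feasible point by making this replacement wherever $a_i>0$, and another by making it wherever $a_i<0$. Subtracting their objective values, and using (\ref{eq:nu}) and (\ref{eq:regime}), we get
\[
W_{\mathrm{SDP}}\ge\Big(\frac12-\kappa\Big)t_L\|\mb a\|_1-\frac12\|\mb a\|\|\bm\nu_L\|
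\ge\Big(\frac14-o(1)\Big)2^L\epsilon\sqrt n-\frac94\|\x\|\ge\frac{2^L\epsilon\sqrt n}5 .\qquad\square
\]

\end{document}
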